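# A Short Convergence Proof for Selective Layer Fine-Tuning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients with small budgets may train only a few layers of a shared model. Sun et al. (2024) bound the convergence of this scheme by two error terms, one for frozen layers and one for layers that only some clients train. We give a self-contained proof of their theorem, consisting of one short lemma and one descent computation. The bias of a layer can be written as a sum over the clients that train it, or as a sum over those that do not. The triangle inequality bounds each sum, and the product of the two bounds is exactly that layer's error term. The argument also improves every coefficient of the theorem, removes an inverse learning rate from the error floor, and gives a floor that is attained.

## 1 Introduction

Federated learning (McMahan et al., 2017) lets many clients adapt a pretrained model without pooling their data. When the model is large, a client may be able to update only part of it. Sun et al. (2024) study *selective layer fine-tuning*, in which each client trains its own set of layers and may change this set in every epoch.

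Their main result, Theorem 4.7, treats one local step per epoch. It bounds the squared gradient norm by the usual terms for stochastic gradient descent (SGD), plus the gradient of the frozen layers and a $\chi^2$-divergence of the aggregation weights. The proof introduces a surrogate objective for every layer and epoch, proves descent in terms of the surrogate gradients, and then converts back to the true gradient. It takes three lemmas and about thirty numbered lines.

This paper works with the true gradient throughout and uses the particular form of the aggregation weights. We make three contributions:

- We show that the $\chi^2$-divergence of a layer equals $(1-p)/p$, where $p$ is the share of the data held by the clients that train it. The bias estimate then needs only the triangle inequality.
- We combine this estimate with the standard descent computation for biased SGD to prove the theorem for arbitrary client and layer choices. No surrogate objective, Young's inequality, or weighted Cauchy–Schwarz inequality is needed.
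- The same steps give a stronger bound, whose error floor has no inverse learning rate and cannot be lowered.

## 2 Related Works

The method of summing a descent inequality for non-convex SGD is classical (Ghadimi & Lan, 2013). Ajalloeian & Stich (2020, Lemma 2) extend it to biased gradients, and Liu & Davanloo Tajbakhsh (2023, Lemma B.1) allow the bias to change between steps. Our descent computation is theirs, written out in full.

In FL, Wang et al. (2020) measure the effect of mismatched aggregation weights through a surrogate objective and a $\chi^2$-divergence. The analysis of Sun et al. is a layer-wise version of this approach. Rodio et al. (2023) use total variation instead, and Morishita (2026) uses relative weight errors, both for strongly convex losses. Dabaja & El-Azouzi (2026) and Meng et al. (2026) analyze other algorithms that train subsets of layers. We know of no other published proof of the theorem considered here.

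Comparing the mean of a set with the mean of its complement is a familiar device in robust statistics (Steinhardt et al., 2018, Lemma 10). The ratio $(1-p)/p$ also appears in the bound on conditional means of Zhu et al. (2020, Lemma C.2). Our contribution is to apply this device to layer selection, where it replaces the general $\chi^2$ argument and sharpens its conclusion.

## 3 Problem Formulation

**Federated learning.** There are $N$ clients. Client $i$ holds a share $\alpha_i>0$ of the data, where $\sum_i\alpha_i=1$, and has a possibly non-convex loss $f_i:\mathbb R^P\to\mathbb R$. The global loss $f=\sum_i\alpha_if_i$ has a minimizer $\theta^*$. Training starts from a fixed model $\theta^0$ and runs for epochs $t=0,\dots,T-1$.

The coordinates are partitioned into $L$ layers. We write $\nabla_l$ for the gradient in layer $l$, padded with zeros. Thus $\nabla f=\sum_l\nabla_lf$, and different layers are orthogonal.

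**Selective layer fine-tuning in FL.** Let $A_l^t$ be the set of clients that participate in epoch $t$ and select layer $l$. Let $\mathcal L_t=\{l:A_l^t\neq\emptyset\}$. These sets may be random and may depend on the past. For $l\in\mathcal L_t$, the *coverage* of the layer and its aggregation weights are

$$
p_l^t=\sum_{i\in A_l^t}\alpha_i,\qquad
w_{i,l}^t=\begin{cases}\alpha_i/p_l^t,& i\in A_l^t,\\ 0,&\text{otherwise.}\end{cases}
$$

Once the sets are chosen, each participant draws a training batch and computes stochastic gradients $g_{i,l}^t$ at $\theta^t$ for its layers. With one local step, the global update is

$$
\theta^{t+1}=\theta^t-\eta\Delta^t,\qquad
\Delta^t=\sum_{l\in\mathcal L_t}\sum_{i\in A_l^t}w_{i,l}^t\,g_{i,l}^t .
$$

We write $\mathbb E_t$ for expectation over these batches, given the past and the sets $A_l^t$.

## 4 How Much Error Does Layer Selection Cause?

### 4.1 Theoretical Analysis

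We use the three assumptions of Sun et al. Their noise bound holds for every batch, but we need it only in mean square.

**Assumption 4.1** (Smoothness). Every $\nabla f_i$ is $\gamma$-Lipschitz, where $\gamma>0$.

**Assumption 4.2** (Stochastic gradients). For $i\in A_l^t$, we have $\mathbb E_t\,g_{i,l}^t=\nabla_lf_i(\theta^t)$ and $\mathbb E_t\|g_{i,l}^t-\nabla_lf_i(\theta^t)\|^2\le\sigma_l^2$. Moreover, $\sum_{l\in\mathcal L_t}\sigma_l^2\le\sigma^2$.

**Assumption 4.3** (Gradient diversity). For all $i,l,t$, we have $\|\nabla_lf_i(\theta^t)-\nabla_lf(\theta^t)\|\le\kappa_l$.

The two error terms of Sun et al. are

$$
\mathcal E_{t,1}=\Big\|\sum_{l\notin\mathcal L_t}\nabla_lf(\theta^t)\Big\|^2,\qquad
\mathcal E_{t,2}=\sum_{l\in\mathcal L_t}\chi_l^t\kappa_l^2,
\qquad\text{where }\ \chi_l^t=\sum_{i=1}^N\frac{(w_{i,l}^t-\alpha_i)^2}{\alpha_i}.
$$

The mean update of a selected layer is $u_l^t=\sum_iw_{i,l}^t\nabla_lf_i(\theta^t)$. Our only lemma bounds its bias.

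**Lemma 4.4.** *Under Assumption 4.3, every $l\in\mathcal L_t$ satisfies*

$$
\chi_l^t=\frac{1-p_l^t}{p_l^t}
\qquad\text{and}\qquad
\|u_l^t-\nabla_lf(\theta^t)\|\le\min\{1,\chi_l^t\}\,\kappa_l .
$$

*Proof.* Write $A,p,\chi$ without indices. Splitting the sum that defines $\chi$ over $A$ and its complement gives $\chi=p(1/p-1)^2+(1-p)=(1-p)/p$.

The vectors $v_i=\nabla_lf_i(\theta^t)-\nabla_lf(\theta^t)$ satisfy $\sum_i\alpha_iv_i=0$, so

$$
u_l^t-\nabla_lf(\theta^t)=\frac1p\sum_{i\in A}\alpha_iv_i=-\frac1p\sum_{i\notin A}\alpha_iv_i. \tag{1}
$$

Since $\|v_i\|\le\kappa_l$, the middle expression has norm at most $\kappa_l$, and the last has norm at most $\chi\kappa_l$. ∎

**Remark 4.5.** The product of these two bounds is $\chi\kappa_l^2$, the summand of $\mathcal E_{t,2}$. Squaring the smaller bound instead gives

$$
\mathcal E'_{t,2}:=\sum_{l\in\mathcal L_t}\min\{1,\chi_l^t\}^2\kappa_l^2\ \le\ \mathcal E_{t,2}.
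$$

**Theorem 4.6.** *Under Assumptions 4.1–4.3, if $0<\eta\le1/\gamma$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2
\le\frac{2[f(\theta^0)-f(\theta^*)]}{\eta T}+\gamma\eta\sigma^2
+\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathcal E_{t,1}+\mathcal E'_{t,2}\big]. \tag{2}
$$

Appendix A contains the proof. A minimum is at most an average, so a term-by-term comparison with (2) gives the original theorem.

**Corollary 4.7** (Theorem 4.7 of Sun et al.). *Let $\eta>0$ and $C=1-\gamma\eta>0$. Under Assumptions 4.1–4.3,*

$$
\min_{0\le t<T}\mathbb E\|\nabla f(\theta^t)\|^2
\le\frac{2[f(\theta^0)-f(\theta^*)]}{\eta CT}+\frac{2\gamma\eta}{C}\sigma^2
+\frac1T\sum_{t=0}^{T-1}\Big(\frac1{\gamma\eta C}+2\Big)\mathbb E\big[\mathcal E_{t,1}+\mathcal E_{t,2}\big]. \tag{3}
$$

*More generally, (3) holds for every $C\in(0,1]$ whenever $0<\eta\le1/\gamma$.*

**Remark 4.8** (The printed statement). The statement and the proof in Sun et al. differ in notation, and we follow the proof.

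- Their statement prints $C=1-4\eta L$, while their proof defines $C=1-\gamma\eta>0$. Corollary 4.7 covers the latter and also $C=1-4\gamma\eta>0$. It covers the printed constant whenever $\eta\le1/\gamma$. If $L$ counts layers and nothing relates $\eta$ to $\gamma$, the printed claim is false (Appendix B.2).
- Their proof sums over epochs $0,\dots,T-1$ but labels the sum $1,\dots,T$. Epoch $0$ cannot be omitted (Appendix B.2).
- The error terms can be random, so they are taken in expectation, as in their appendix.

### 4.2 Consequences for Layer Selection

With $\eta=1/(\gamma\sqrt T)$, the first two terms of (2) add up to $\big(2\gamma[f(\theta^0)-f(\theta^*)]+\sigma^2\big)/\sqrt T$, and the selection error keeps coefficient $1$. This establishes the error floor described in Corollary 4.8 of Sun et al. In (3), the coefficient of that error grows like $\sqrt T$ at the same learning rate.

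Lemma 4.4 also shows that the error term of a selected layer depends on the clients' choices only through its coverage. Agreement among participants therefore does not remove this term. If 20 of 100 equally sized clients participate and all choose layer $l$, then $\chi_l^t=4$. The layer contributes $4\kappa_l^2$ to $\mathcal E_{t,2}$ and $\kappa_l^2$ to $\mathcal E'_{t,2}$.

## 5 Comparisons and Further Discussions

**Comparison with the original proof.** The table shows what replaces each step.

| Step | Sun et al. (2024) | This paper |
|---|---|---|
| Mean update | Surrogate objective for each layer and epoch | Used directly |
| Bias of a selected layer | Recentering and weighted Cauchy–Schwarz | Triangle inequality in (1) |
| Frozen versus selected layers | Jensen's inequality, with a factor $2$ that the final step omits | Orthogonality |
| Descent | Split inner product and Young's inequality | One completed square |
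| Return to $\nabla f$ | A second use of Jensen's inequality | Not needed |
| Coefficient of the selection error | $2+1/(\gamma\eta C)\ge6$ | $1$ |

**Comparison with biased SGD.** General results on biased SGD take a bias bound as a hypothesis, so they do not give (3) by themselves. The shortest alternative we know joins the computation of Ajalloeian & Stich to the $\chi^2$ estimate of Sun et al. Our proof shares the descent half of that route and simplifies the bias half, replacing the weighted Cauchy–Schwarz chain by (1). That chain also handles arbitrary weights, a generality the theorem does not need. It yields $\chi$ where (1) yields $\min\{1,\chi\}^2$, and the latter is exact in the worst case (Appendix B.1).

**Several local steps.** Sun et al. state a separate extension to several local steps as their Theorem A.2. We do not prove it, because it lacks a term for client drift and fails as stated (Appendix B.3). This does not affect their main theorem.

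## 6 Conclusions

The convergence theorem for selective layer fine-tuning follows from writing the bias of each layer in two ways and completing one square. This proof needs no additional assumptions, improves all three terms of the bound, and identifies the worst-case error floor in terms of layer coverage.

## A Convergence Analysis: Proof of Theorem 4.6

Fix $t$, and put $G=\nabla f(\theta^t)$ and $u=\mathbb E_t\Delta^t=\sum_{l\in\mathcal L_t}u_l^t$. Squared norms add over layers. Lemma 4.4 bounds the bias, and convexity of $\|\cdot\|^2$ with Assumption 4.2 bounds the noise:

$$
\|u-G\|^2\le\mathcal E_{t,1}+\mathcal E'_{t,2},\qquad
\mathbb E_t\|\Delta^t-u\|^2\le\sum_{l\in\mathcal L_t}\sum_iw_{i,l}^t\sigma_l^2\le\sigma^2. \tag{4}
$$

Since $\nabla f$ is $\gamma$-Lipschitz, integration along a segment gives $f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac\gamma2\|z\|^2$. Taking $x=\theta^t$ and $z=-\eta\Delta^t$, we obtain

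$$
\begin{aligned}
\frac2\eta\,\mathbb E_t\big[f(\theta^{t+1})-f(\theta^t)\big]
&\le-2\langle G,u\rangle+\gamma\eta\big(\|u\|^2+\mathbb E_t\|\Delta^t-u\|^2\big)\\
&\le-\|G\|^2+\|u-G\|^2+\gamma\eta\,\mathbb E_t\|\Delta^t-u\|^2\\
&\le-\|G\|^2+\mathcal E_{t,1}+\mathcal E'_{t,2}+\gamma\eta\sigma^2 .
\end{aligned}
$$

The second line uses $\gamma\eta\le1$ and completes the square. The third line uses (4).

Now take expectations and average over $t=0,\dots,T-1$. All expectations are finite, because the gradients grow at most linearly and so $\mathbb E\|\theta^t\|^2<\infty$ by induction. The left side telescopes, and $f(\theta^T)\ge f(\theta^*)$ gives (2). ∎

## B Details of the Examples

These examples are not part of the proof. Each uses exact gradients, so any $\sigma>0$ is admissible.

### B.1 The Error Floor Is Attained

Take two scalar layers $\theta=(x,y)$ and two clients with shares $p$ and $1-p$. Put $\chi=(1-p)/p$ and $b=\min\{1,\chi\}\kappa_1$, and let

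$$
f_1=\tfrac12\|\theta\|^2+bx,\qquad f_2=\tfrac12\|\theta\|^2-\frac b\chi\,x .
$$

Then $f=\frac12\|\theta\|^2$ and $\gamma=1$. Assumption 4.3 holds because $b$ and $b/\chi$ are at most $\kappa_1$.

Suppose that only client 1 trains, and only the layer $x$. Starting from $\theta^0=(-b,a)$, the model never moves. Hence, for every $t$,

$$
\|\nabla f(\theta^t)\|^2=a^2+b^2=\mathcal E_{t,1}+\mathcal E'_{t,2}.
$$

Letting $T\to\infty$ and $\sigma\to0$ shows that neither error term in (2) can have a coefficient below $1$.

### B.2 The Constant and the Epoch Indices

Let $N=L=1$, $f(\theta)=12\theta^2$, $\theta^0=1$, $\eta=1/8$ and $\sigma=1$. Then $\gamma=24$, the printed constant is $1-4\eta L=1/2$, and both error terms vanish. The iterates are $\theta^t=(-2)^t$, so every squared gradient is at least $576$. The right side of (3) is $384/T+12\le396$. A condition relating $\eta$ to $\gamma$ is therefore necessary.

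For the indices, take the losses of B.1 with $p=1/2$ and $\kappa_1=1$, and start at $\theta^0=\theta^*=0$. In epoch $0$, only client 1 trains. Afterwards, both clients train both layers. Let $T=1$. If the minimum and the sum in (3) ran over $1,\dots,T$, the bound would read $\eta^2\le2\eta\sigma^2/C$, which fails for small $\sigma$.

### B.3 The Multi-Step Case

Take one scalar layer and two equally weighted clients, with $f_1=\theta^2/2+\theta$ and $f_2=-\theta$. Then $f=\theta^2/4$ and $\gamma=1$. Start at $\theta^0=\theta^*=0$, and let both clients take two local steps per epoch with $\eta=1/20$. The constant that Theorem A.2 of Sun et al. requires to be positive is $C'=0.544$. Averaging the two local models gives

$$
\theta^{t+1}=\frac{1+(1-\eta)^2}{2}\,\theta^t+\frac{\eta^2}{2}.
$$

The iterates are bounded, so Assumption 4.3 holds.

The initial gap and both error terms vanish, so that theorem bounds the average squared gradient by a fixed multiple of $\sigma^2$. For $T=2$, this average is positive and independent of $\sigma$, since $\nabla f(\theta^1)=\eta^2/4$. The bound thus fails for small $\sigma$. The cause is the well-known client drift of local training (Karimireddy et al., 2020).
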